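# The Exact Price of Double Robustness in Causal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a primal fixable treatment in a hidden variable causal graph has a doubly robust estimator. In many graphs it also has an efficient estimator that exploits the Markov restrictions of the model. We show that the two guarantees generally cannot be combined, and we determine the exact cost. For discrete variables with a continuous baseline covariate, we bound from below the variance of every estimator that is uniformly asymptotically normal when either the primal or the dual working model is correct. We also construct an estimator attaining the bound. The bound is the ordinary efficiency bound of a different graph, in which each group of modeled variables shares a hidden cause. It can exceed the original efficiency bound, and fall below the variance of augmented primal IPW, by arbitrarily large factors. For mb-shielded graphs, we prove that some division of the likelihood factors permits an efficient doubly robust estimator if and only if an explicit graph is bipartite. Finally, we give a DAG in which no smooth, variationally independent reparameterization removes the loss, and we compute the smallest possible loss exactly.

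**Keywords:** double robustness; primal fixability; efficiency bounds; Verma constraints.

## 1. Introduction

A causal graph serves an analyst in two ways. It determines whether an effect is a functional of the observed distribution (Tian and Pearl, 2002). It also restricts that distribution, and the restrictions can be used to estimate the functional more precisely (Rotnitzky and Smucler, 2020). Estimation requires working models for nuisance functions, any of which may be wrong. A doubly robust estimator needs only one of two such models to be right.

Bhattacharya, Nabi and Shpitser (2022), henceforth BNS, pursued both robustness and precision in graphs with hidden variables. For a primal fixable treatment they isolated a primal and a dual part of the likelihood, and proved that their augmented primal IPW (APIPW) estimator is doubly robust in these parts. For mb-shielded graphs they derived a second estimator from the efficient influence function, without claiming that it is doubly robust. This leaves open how far the variance of APIPW can be reduced before its robustness is lost.

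We answer that question here. Since BNS, Guo and Nabi (2024) have developed other nuisance parameterizations and ways to use independence restrictions. Phung and Shpitser (2026), Nabi, Guo and Liu (2026) and Wei (2026) have extended the efficiency theory to more general graphical constraints. Wei (2026, Remark 6.22) notes that such an extension does not settle double robustness. In general semiparametric theory, convexity of the nuisance models is known to make influence functions doubly robust (Robins and Rotnitzky, 2001; van der Laan and Robins, 2003).

The closest ideas to ours concern what happens without convexity. Amari and Kawanabe (1997) showed that the best estimating function can then be inefficient. Ying (2024) used their geometry to characterize doubly robust estimating functions for a given parameterization, and gave sufficient conditions for the efficient one to be among them. Our lower bounds apply beyond estimating equations and are evaluated in terms of the graph. The last of them does not fix a parameterization. Their proofs combine the rough alternatives of Robins and Ritov (1997) with the covariance inequality of Barankin (1949).

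Section 2 describes the model and gives the two lemmas behind our lower and upper bounds. It also shows that primal fixability is necessary for double robustness in the district kernels.

In Section 3 we find the smallest variance compatible with the robustness of APIPW. The optimal estimator adds projections of primal IPW and dual IPW to the plug-in estimator. It uses only exclusion restrictions between the two modeled groups. These can be Verma constraints even when the original model is that of a DAG.

In Section 4 we allow any division of the likelihood factors, and give a sound and complete criterion for efficiency to be compatible with double robustness. In Section 5 we allow the analyst to reparameterize the model as well. Section 6 concludes, and all proofs are in the Appendix.

## 2. Overview of the Model and of Double Robustness

### 2.1 Graphs and Factors

Let $\mathcal G$ be an acyclic directed mixed graph with vertex set $V$. Each vertex takes finitely many values, and at least two. The treatment $T$ is binary, and the real-valued outcome $Y\neq T$ is a descendant of $T$. We also observe a baseline covariate $X\in\mathbb R^d$ with a nonatomic law. It is a parent of every vertex, and we omit it from $\mathcal G$.

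Fix a topological order $\prec$ in which $T$ follows its nondescendants and $Y$ is last. A *district* is a connected component under bidirected edges. We treat two settings.

- **District setting.** $\mathcal G$ is the latent projection of a DAG with unrestricted hidden variables. Given $X=x$, the law of $V$ is a product of variationally independent kernels, one for each district $D$. These kernels are the *factors*. Each is a mixture of *product kernels* $\prod_{V_i\in D}k_i(v_i\mid \mathrm{pa}_i)$, and every product kernel can occur.
- **Mb-shielded setting.** Each vertex is adjacent to every other member of its Markov blanket, which consists of its district and that district's parents. The Markov pillow $\mathrm{mp}(V_i)$ is then the set of earlier neighbors of $V_i$. The model is that of the DAG $\mathcal G^d$ with these parent sets (BNS, Theorem 2). The factors are the conditionals $p(V_i\mid\mathrm{mp}(V_i),x)$, and product kernels refer to parents in $\mathcal G^d$.

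A *block* is a union of districts in the first setting and any set of vertices in the second. We write $\theta$ for a list of factors, $p_\theta$ for their product, and $\theta(x)$ for the factors at $X=x$. The model $\mathcal M$ consists of the laws above whose factors are at least $\delta$. Here $\delta>0$ is smaller than the reciprocal of the number of configurations of $V$.

We assume that the effect is identified and write $\psi(\theta)$ for its value in a stratum of $X$. Thus

$$\psi(P)=\mathbb E[Y(t)]=\mathbb E_P[\psi(\theta(X))].\qquad\textit{(target parameter)}$$

### 2.2 Primal Fixability

The treatment is *primal fixable* if its district contains none of its children. Following BNS, let $\mathbb C$ be the vertices before $T$. Let $\mathbb L$ consist of $T$ and the later members of its district, and let $\mathbb M$ be the rest. In the district setting, we use this partition only when $\mathbb C$ is a block. This holds, for instance, if all pre-treatment variables are included in $X$.

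Given $(X,\mathbb C)=(x,c)$, the remaining variables have law $q_{\mathbb L}(l\mid m)\,q_{\mathbb M}(m\mid l)$, where each kernel is the product of the factors in its block. For primal fixable $T$, the effect in this stratum is

$$\psi_c=\psi_c(q_{\mathbb L},q_{\mathbb M})=\sum_{l,m}y\;q_{\mathbb L}(l\mid m)\;q_{\mathbb M}(m\mid l)\big|_{T=t}.\tag{1}$$

Only $q_{\mathbb M}$ is evaluated at $T=t$. The primal and dual IPW functions of BNS are

$$\beta_{\rm primal}=\mathbb I(T=t)\,\frac{\sum_Tq_{\mathbb L}}{q_{\mathbb L}}\,Y,\qquad \beta_{\rm dual}=\frac{q_{\mathbb M}|_{T=t}}{q_{\mathbb M}}\,Y.$$

### 2.3 Uniform Double Robustness

A working model for a block $A$ is a family of candidates for its factors as functions of $x$. Let $\mathcal M_A$ be the set of laws in $\mathcal M$ for which this working model is correct. All laws in $\mathcal M_A$ obey the graph.

**Definition 1 (Uniform double robustness).** An estimator $\widehat\psi$ based on $n$ independent observations is *uniformly asymptotically normal* on $\mathcal U\subseteq\mathcal M$ if there is a bounded function $\sigma$ on $\mathcal U$ such that

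$$\sup_{Q\in\mathcal U}d_{\rm BL}\Big(\mathrm{Law}_Q\big(\sqrt n(\widehat\psi-\psi(Q))\big),\;N(0,\sigma^2(Q))\Big)\to0,$$

where $d_{\rm BL}$ is the bounded Lipschitz distance. It is *uniformly doubly robust* in disjoint blocks $A,B$ if this holds with $\mathcal U=\mathcal M_A\cup\mathcal M_B$.

Fix $P\in\mathcal U$. We call $Q\in\mathcal M$ an *alternative* to $P$ in either of two cases:

1. $Q$ has the same law of $X$, and $\mathcal U$ contains every law that follows $Q$ on a measurable set of covariate values and $P$ elsewhere.
2. $dQ/dP$ is a bounded function of $X$, and $\mathcal U$ contains every mixture of $P$ and $Q$.

Norms are taken in $L^2(P)$.

**Lemma 2 (Mixture bound).** *Let $\widehat\psi$ be uniformly asymptotically normal on $\mathcal U$. For all alternatives $Q_1,\dots,Q_J$ to $P$ and all real $a_1,\dots,a_J$,*

$$\Big|\sum_ja_j\{\psi(Q_j)-\psi(P)\}\Big|\le\sigma(P)\,\Big\|\sum_ja_j\Big(\frac{dQ_j}{dP}-1\Big)\Big\|.\tag{2}$$

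*In particular, suppose that $P$ has constant factors $\theta_0$, and that the law with constant factors $\theta$ is an alternative of the first kind for every $\theta$ in a set $\mathcal F$. Then some function $u(V)$ with mean zero under $P$ satisfies $\|u\|\le\sigma(P)$ and*

$$\mathbb E_\theta[u]=\psi(\theta)-\psi(\theta_0)\quad\text{for all }\theta\in\mathcal F.\tag{3}$$

The usual efficiency bound uses scores at $P$. Inequality (2) uses likelihood ratios of distant laws, and these can span a larger space.

For upper bounds we assume the following regularity condition.

**(R)** The working models for $A$, for $B$, and for any other factors used have separate parameters. Together these form a vector $\eta$ in an open convex Euclidean set. The candidate factors have two continuous derivatives in $\eta$, bounded uniformly in $(x,\eta)$. Uniformly over $Q\in\mathcal M_A\cup\mathcal M_B$, the fit satisfies $\widehat\eta=\eta(Q)+\mathbb P_n\zeta_Q+o_Q(n^{-1/2})$, where $\zeta_Q$ has mean zero and is uniformly bounded. The limit $\eta(Q)$ gives the true factors for each correct working model.

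**Lemma 3 (Unbiasedness suffices).** *Assume (R). Let $h(v;\theta)$ be smooth in positive $\theta$, and suppose that*

$$\mathbb E_{\theta'}[h(V;\theta)]=\psi(\theta')\quad\text{whenever $\theta'$ agrees with $\theta$ on $A$ or on $B$.}\tag{4}$$

*Then $\mathbb P_n h(V;\theta(X;\widehat\eta))$ is uniformly doubly robust. If all its working models are correct at $P$, then $\sigma^2(P)=\mathrm{Var}_P(h)$.*

APIPW satisfies (4) with $(A,B)=(\mathbb L,\mathbb M)$ (BNS, proof of Theorem 9). Definition 1 therefore asks for a guarantee that APIPW already has. Uniformity is needed to exclude Hodges-type rules, such as reporting the efficient estimate when it is within $n^{-1/3}$ of APIPW and reporting APIPW otherwise.

A first application of Lemma 2 explains why we consider primal fixable treatments.

**Proposition 4 (Necessity of primal fixability).** *In the district setting, suppose that every vertex is an ancestor of $Y$, and let $A,B$ be disjoint blocks. Unless one contains $T$ and the other contains all children of $T$, there is a law $P$ such that no working models correct at $P$ admit a uniformly doubly robust estimator. In particular, this is so for every pair of disjoint blocks if $T$ is not primal fixable.*

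The covariate $X$ matters here. For the napkin graph without such a covariate, Guo et al. (2025) give a doubly robust estimator. From now on $T$ is primal fixable.

## 3. The Doubly Robust Efficiency Bound

### 3.1 Constraints Preserved by Mixing

For $L\in\mathbb L$, let $\mathrm{re}(L)$ be the vertices of $\mathbb M$ that $L$ reaches by a directed path in $\mathcal G$ whose other vertices all lie in $\mathbb M$. Let $N_{\mathbb M}$ be the space of real functions $q(m\mid l)$ such that, for every $L\in\mathbb L$,

$$\sum_{\mathrm{re}(L)}q(m\mid l)\ \text{ does not depend on the value of }L.\qquad\textit{(exclusion restrictions)}\tag{5}$$

The *mass* $\sum_mq(m\mid l)$ of such a function is constant in $l$. Define $N_{\mathbb L}$ by exchanging the two blocks.

**Lemma 5 (Span of product kernels).** *$N_{\mathbb M}$ is spanned by the product kernels for $\mathbb M$ that do not depend on $\mathbb C$. It suffices to use those in any neighborhood of the uniform kernel. The same holds for $N_{\mathbb L}$.*

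This is closely related to the algebraic equivalence theorem of Evans (2018) and to the signed representation of no-signaling laws by Abramsky and Brandenburger (2011). We include a direct proof.

Form a graph $\overline{\mathcal G}$ as follows. Keep the directed edges of $\mathcal G$, and add an edge from each vertex of $\mathbb C$ to every later vertex. Replace the bidirected edges by one hidden parent of all of $\mathbb L$ and another of all of $\mathbb M$.

In $\overline{\mathcal G}$, the kernels of the two blocks are arbitrary mixtures of product kernels. By Lemma 5, their only equality constraints are the exclusion restrictions and normalization. Accordingly, the *model of $\overline{\mathcal G}$* leaves the law of $(X,\mathbb C)$ free and allows any positive $q_{\mathbb L}\in N_{\mathbb L}$ and $q_{\mathbb M}\in N_{\mathbb M}$ of mass one at each $(x,c)$.

### 3.2 Projected Primal and Dual IPW

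At each $(x,c)$, put

$$R_{\mathbb M}=\{q/q_{\mathbb M}:q\in N_{\mathbb M}\text{ has mass }0\},\qquad R_{\mathbb L}=\{q/q_{\mathbb L}:q\in N_{\mathbb L}\text{ has mass }0\}.$$

With $\Pi$ denoting orthogonal projection under the law $q_{\mathbb L}q_{\mathbb M}$, define

$$h_{\rm dr}=\psi_c+\Pi[\beta_{\rm primal}\mid R_{\mathbb M}]+\Pi[\beta_{\rm dual}\mid R_{\mathbb L}].\tag{6}$$

Each projection is a finite weighted least squares problem. The function $h_{\rm dr}$ uses the same working models as APIPW, and needs none for $(X,\mathbb C)$.

**Theorem 6 (Doubly robust efficiency bound).** *Suppose that the working models for $\mathbb L$ and $\mathbb M$ are both correct at $P$, and let*

$$\sigma^2_{\rm dr}(P)=\mathrm{Var}_P(\psi_c)+\big\|\Pi[\beta_{\rm primal}\mid R_{\mathbb M}]\big\|^2+\big\|\Pi[\beta_{\rm dual}\mid R_{\mathbb L}]\big\|^2.$$

1. *Every estimator that is uniformly doubly robust in $\mathbb L,\mathbb M$ has $\sigma^2(P)\ge\sigma^2_{\rm dr}(P)$.*
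2. *Under (R), the estimator based on $h_{\rm dr}$ is uniformly doubly robust and attains this bound.*
3. *$\sigma^2_{\rm dr}(P)$ is the semiparametric efficiency bound in the model of $\overline{\mathcal G}$.*

The reason for part 3 is that mechanisms in a misspecified block can vary together with $X$ on a scale too fine for the sample to resolve. The data then look as if those variables had a hidden common cause. A doubly robust estimator must remain valid in that case, although the graph is known to be correct.

**Corollary 7 (Optimality of AIPW).** *If $\mathbb L=\{T\}$, as in every DAG without hidden variables, then $h_{\rm dr}$ is the augmented IPW function that adjusts for $(X,\mathbb C)$. No restriction of the graph can lower its variance while preserving uniform double robustness in $\mathbb L,\mathbb M$.*

### 3.3 Example: Three Different Variances

Consider $T\to M\to L\to Y$ with $T\leftrightarrow L$. BNS illustrate their efficient estimator on this graph (their Figure 3). We have merged its pre-treatment variables into $X$. Here $\mathbb L=\{T,L\}$ and $\mathbb M=\{M,Y\}$.

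The graph implies that $Y$ is independent of $(T,M)$ given $(L,X)$. Of this restriction, $\overline{\mathcal G}$ retains only the Verma constraint that $\sum_mp(m\mid T,x)\,p(y\mid T,m,l,x)$ is free of $T$.

Let $M,L,Y$ be fair signs with $\mathbb E[ML]=\kappa\in(-1,1)$. Let $X$, $T$, $(M,L)$ and $Y$ be independent, with $P(T=t)=\pi$. The efficiency bound of BNS, our bound, and the variance of APIPW are then

$$\sigma^2_{\rm eff}=1,\qquad\sigma^2_{\rm dr}=1+\kappa^2\,\frac{1-\pi}{\pi},\qquad\sigma^2_{\rm apipw}=\frac1\pi.\tag{7}$$

Take $\kappa=\pi^{1/4}$ and let $\pi\to0$, decreasing $\delta$ accordingly. The three variances have orders $1$, $\pi^{-1/2}$ and $\pi^{-1}$. Thus APIPW can be improved by an unbounded factor without losing robustness, while the best doubly robust estimator still misses the efficiency bound by an unbounded factor.

## 4. A Graphical Criterion for Efficient Double Robustness

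A different division of the factors might avoid the loss. We now decide when it does, in the mb-shielded setting.

### 4.1 The Conflict Graph

Let $\mathbb M^*$ be the vertices of $\mathbb M$ that have $T$ in their Markov pillow. We use two auxiliary DAGs:

- $\mathcal G^*$ is $\mathcal G^d$ with the edges from $T$ to $\mathbb M^*$ removed.
- $\mathcal G^s$ is $\mathcal G^d$ with a new root $S$ whose children are $\mathbb M^*$.

Write $\mathrm{pa}_j$ and $\mathrm{pa}^*_j$ for the parents of $V_j$ in $\mathcal G^d$ and $\mathcal G^*$. Let $p^*$ be the product of all factors, with those of $\mathbb M^*$ evaluated at $T=t$. This law is Markov to $\mathcal G^*$, and (1) gives $\psi(\theta)=\mathbb E^*[Y]$.

The efficient influence function (BNS, Theorem 12) can be written as $h_{\rm eff}-\psi(P)$, where $h_{\rm eff}=\psi(\theta)+\sum_jU_j$ and $U_j=\rho_j\gamma_j$, with

$$\gamma_j=\mathbb E^*[Y\mid V_j,\mathrm{pa}^*_j]-\mathbb E^*[Y\mid\mathrm{pa}^*_j],\qquad
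\rho_j=\begin{cases}\mathbb I(T=t)/p^*(T=t\mid\mathrm{pa}^*_j),&V_j\in\mathbb M^*,\\ p^*(\mathrm{pa}_j)/p(\mathrm{pa}_j),&V_j\notin\mathbb M^*.\end{cases}\tag{8}$$

Let $F_i$ denote an added root whose only child is $V_i$. The undirected *conflict graph* $\Gamma$ joins $V_i\prec V_j$ when $V_j$ is $Y$ or an ancestor of $Y$ in $\mathcal G^*$, and at least one of the following holds:

- **(a)** $V_j\ne Y$, and $F_i$ is d-connected to $Y$ given $\{V_j\}\cup\mathrm{pa}^*_j$ in $\mathcal G^*$.
- **(b)** $V_j\in\mathbb M^*$, and $F_i$ is d-connected to $T$ given $\mathrm{pa}^*_j$ in $\mathcal G^*$.
- **(c)** $V_j\notin\mathbb M^*$, and $F_i$ is d-connected to $S$ given $\mathrm{pa}_j$ in $\mathcal G^s$.

Testing sensitivity to a factor by adding a root goes back to Geiger, Verma and Pearl (1990). Koller and Milch (2003) use the same device to define relevance between decisions.

**Lemma 8 (Soundness and completeness of the conflict graph).** *For $V_i\prec V_j$, the function $U_j$ depends on the factor $\theta_i$ if and only if $V_i$ and $V_j$ are adjacent in $\Gamma$.*

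**Theorem 9 (Efficient double robustness).** *Let $A,B\subseteq V$ be disjoint.*

1. *If each of $A$ and $B$ meets every edge of $\Gamma$, then under (R) the estimator based on $h_{\rm eff}$ is uniformly doubly robust in $A,B$. It is efficient when all its working models are correct.*
2. *Otherwise, for Lebesgue almost every $\theta_0$ there is a constant $\Delta>0$ with the following property. If $P$ has constant factors $\theta_0$ and both working models are correct at $P$, every estimator that is uniformly doubly robust in $A,B$ has $\sigma^2(P)\ge\sigma^2_{\rm eff}(P)+\Delta$.*

*Hence some pair of disjoint blocks permits efficient double robustness throughout the model if and only if $\Gamma$ is bipartite.*

The criterion requires $O(|V|^2)$ d-separation tests and one test of bipartiteness.

### 4.2 Examples: Conflict Graphs

For the front-door graph, $\Gamma$ is the path $T-M-Y$. Its two sides are the primal and dual blocks. For adjustment with two independent confounders, $\Gamma$ has edges $C_1-C_2$ and $T-Y$. The efficient estimator is then doubly robust in $\{T,C_1\}$ and $\{Y,C_2\}$, although Corollary 7 rules this out for $\{T\}$ and $\{Y\}$.

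Now suppose that some $V_j\in\mathbb M\setminus\mathbb M^*$ is $Y$ or an ancestor of $Y$ in $\mathcal G$. Take a directed path $T\to K\to\cdots\to V_j$. Primal fixability gives $K\in\mathbb M^*$, and rule (b) joins $T$ to $K$. The paths $F_K\to K\leftarrow S$ and $F_T\to T\to K\leftarrow S$ are open given $\mathrm{pa}_j$, so rule (c) joins both $K$ and $T$ to $V_j$.

Thus $\Gamma$ contains a triangle, and no division of the factors works. This applies to the graph of Section 3.3, and already to the chain $T\to M\to Y$.

## 5. A Lower Bound for Any Parameterization

Double robustness can depend on what one chooses to model. For example, the conditional odds ratio has a doubly robust estimating function in one parameterization but not in another (Robins and Rotnitzky, 2001; Chen, 2007). We now show that such a change cannot always restore efficiency.

Consider the DAG on five binary variables with edges $T\to Y$, $C_i\to T$ and $C_i\to Y$ for $i=1,2,3$. Its factors have 27 free coordinates. Let $P$ have constant factors $\theta_0$, all exceeding $\delta$. Write $\pi(C)=P(T=t\mid C)$ and $\mu(C)=\mathbb E[Y\mid T=t,C]$. Since the confounders are independent, $\mu$ has the orthogonal analysis of variance decomposition

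$$\mu=\psi+\sum_i\mu_i+\sum_{i<j}\mu_{ij}+\mu_{123}.$$

The efficiency bound is $\sigma^2_{\rm eff}=\mathbb E[\mathrm{Var}(Y\mid T=t,C)/\pi(C)]+\sum_i\mathrm{Var}(\mu_i)$.

Let the two nuisance functions be $\alpha_1(\theta(x))$ and $\alpha_2(\theta(x))$, where $\alpha_1,\alpha_2$ are any twice continuously differentiable vector-valued maps on a neighborhood of $\theta_0$. We require only local variational independence: the derivative of $(\alpha_1,\alpha_2)$ at $\theta_0$ is surjective.

Let $\mathcal U_k$ consist of the laws in $\mathcal M$ with $\theta(x)$ in this neighborhood and $\alpha_k(\theta(x))=\alpha_k(\theta_0)$ for all $x$. Any working model for the $k$th nuisance that is correct at $P$ is correct throughout $\mathcal U_k$.

**Theorem 10 (Exact price over all parameterizations).** *For every such pair $\alpha_1,\alpha_2$, every estimator that is uniformly asymptotically normal on $\mathcal U_1\cup\mathcal U_2$ satisfies*

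$$\sigma^2(P)\ge\sigma^2_{\rm eff}(P)+\min_{i<j}\mathrm{Var}(\mu_{ij}).$$

*Equality is attained for a suitable division of the factors into two blocks.*

The obstruction is a parity condition. The bias of a doubly robust estimating function has a Hessian of even rank in every parameterization. Exploiting all three pairwise independences would make that rank odd.

### 5.1 Example: Unbounded Loss With Perfect Overlap

Let the $C_i$ be fair signs and let $\pi=1/2$. Let $Y$ be the indicator of $C_1=C_2=C_3$, flipped independently with probability $\epsilon$. Since this indicator is $(1+C_1C_2+C_1C_3+C_2C_3)/4$,

$$\sigma^2_{\rm eff}=2\epsilon(1-\epsilon),\qquad\min_{i<j}\mathrm{Var}(\mu_{ij})=(1-2\epsilon)^2/16.$$

As $\epsilon\to0$, the relative efficiency of the best doubly robust estimator tends to zero, even after optimizing over parameterizations.

## 6. Conclusions

We have located the limit to which APIPW can be improved while keeping its double robustness. The limit is the efficiency bound of $\overline{\mathcal G}$, and (6) attains it. In mb-shielded graphs, another division of the factors recovers full efficiency exactly when the conflict graph is bipartite. In some graphs no smooth, variationally independent reparameterization recovers it.

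Our results assume finite state spaces apart from a continuous covariate that may affect every variable. They place no smoothness conditions on misspecified factors. Theorem 10 covers reparameterizations of the conditional law at each covariate value. We have not characterized all graphs in which such a reparameterization restores efficiency.

## Appendix A. Proofs

### Lemma 2 (Mixture bound)

Put $r_j=dQ_j/dP-1$ and $s_j=\psi(Q_j)-\psi(P)$. Each $r_j$ is bounded. Fix $\epsilon\in(0,1]$, and let $P_{nj}$ have density $1+\epsilon r_j/\sqrt n$ with respect to $P$. We first approximate $P_{nj}^n$ by a mixture of sampling laws from $\mathcal U$.

For an alternative of the first kind, divide the covariate space into $n^3$ cells of equal probability. Mark each cell independently with probability $\epsilon/\sqrt n$. Given the marks $\xi$, let $Q_\xi\in\mathcal U$ follow $Q_j$ on marked cells and $P$ elsewhere.

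With probability at least $1-1/n$, the sampled covariates lie in distinct cells. Their marks are then independent. Hence $\mathbb E_\xi Q_\xi^n$ is within $1/n$ of $P_{nj}^n$ in total variation. Also, $\sqrt n\{\psi(Q_\xi)-\psi(P)\}$ has mean $\epsilon s_j$ and variance $O(n^{-2})$. For an alternative of the second kind, both statements hold with $Q_\xi=P_{nj}$.

Let $\phi_K$ be truncation to $[-K,K]$, and put $Z_n=\phi_K(\sqrt n\{\widehat\psi-\psi(P)\})$. Uniform asymptotic normality gives

$$\mathbb E_{P_{nj}}Z_n=\mathbb E\,\phi_K\big(\epsilon s_j+\sigma(Q_\xi)N\big)+o(1),$$

where $N$ is standard normal and independent of $\xi$. Since $\sigma$ is bounded, the expectation on the right tends to $\epsilon s_j$ as $K\to\infty$, uniformly in $n$. Moreover, $\mathbb E_PZ_n\to0$ and $\limsup_n\mathbb E_PZ_n^2\le\sigma^2(P)$.

The likelihood ratios $\ell_j=dP_{nj}^n/dP^n$ satisfy

$$\mathbb E_P[(\ell_j-1)(\ell_k-1)]=\Big(1+\frac{\epsilon^2\mathbb E[r_jr_k]}n\Big)^n-1.$$

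Apply Cauchy–Schwarz to $\mathbb E_P[Z_n\sum_ja_j(\ell_j-1)]$. Letting $n\to\infty$ and then $K\to\infty$ gives

$$\epsilon^2\Big(\sum_ja_js_j\Big)^2\le\sigma^2(P)\sum_{j,k}a_ja_k\big(e^{\epsilon^2\mathbb E[r_jr_k]}-1\big).$$

Divide by $\epsilon^2$ and let $\epsilon\to0$ to obtain (2).

For the last statement, (2) shows that $p_\theta/p_{\theta_0}-1\mapsto\psi(\theta)-\psi(\theta_0)$, for $\theta\in\mathcal F$, extends to a well-defined linear functional of norm at most $\sigma(P)$ on the span of these functions. Take $u$ to be its Riesz representer. ∎

### Lemma 3 (Unbiasedness suffices)

Write $h_\eta=h(V;\theta(X;\eta))$. Its first two derivatives in $\eta$ are uniformly bounded, because the factors lie in $[\delta,1]$. By (4), $\mathbb E_Qh_{\eta(Q)}=\psi(Q)$ on the union model. Taylor's theorem and (R) give, uniformly in $Q$,

$$\widehat\psi-\psi(Q)=\mathbb P_n\big[h_{\eta(Q)}-\psi(Q)+c_Q^\top\zeta_Q\big]+o_Q(n^{-1/2}),\qquad c_Q=\nabla_\eta\mathbb E_Qh_\eta\big|_{\eta(Q)}.$$

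The summands are centered and uniformly bounded, so the central limit theorem holds uniformly in $d_{\rm BL}$.

Suppose that all working models are correct at $P$. Then $\mathbb E_Ph_\eta$ is constant when the parameters of $A$ are held at their true values, and also when those of $B$ are. Thus $c_P=0$. ∎

### Proposition 4 (Necessity of primal fixability)

The disjoint blocks cannot both contain $T$, and cannot both contain all its children. Under the hypothesis, one of them, say $A$, therefore omits both $T$ and a child $K$. Choose a directed path $T\to K\to\cdots\to Y$, allowing $K=Y$.

For each vertex, let $\chi$ equal $1$ at one value, $-1$ at another, and $0$ elsewhere. Define a law $Q_{\pi,e}$ with constant factors and independent mechanisms as follows.

- $T=t$ with probability $\pi$.
- $K$ has probabilities proportional to $1+e\,\mathbb I(T=t)\chi(K)$.
- Each later vertex $W$ on the path has probabilities proportional to $1+e_0\chi(W)\chi(W^-)$, where $W^-$ is its predecessor.
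- All other vertices are uniform.

For $\pi$ near $1/2$ and small $e,e_0$, these laws lie in $\mathcal M$. Fix $e_0>0$ and the law of $X$. The factors in $A$ do not depend on $(\pi,e)$, so these laws are alternatives to $P=Q_{1/2,0}$.

The difference $Q_{\pi,e}-Q_{\pi,0}$ is $\pi e$ times a fixed signed measure. The difference of the effects is $e$ times a fixed nonzero number. Hence, for $\pi\ne1/2$ and $e\ne0$,

$$(Q_{\pi,e}-Q_{\pi,0})-2\pi(Q_{1/2,e}-Q_{1/2,0})=0,$$

whereas the same combination of effects is nonzero. This contradicts (2). Finally, disjoint unions of districts can separate $T$ from all its children only if $T$ is primal fixable. ∎

### Lemma 5 (Span of product kernels)

We treat $\mathbb M$, since the argument for $\mathbb L$ is the same.

In the mb-shielded setting, we first check that $\mathrm{re}(L)$ is unchanged if computed in $\mathcal G^d$. Take a shortest directed path in $\mathcal G^d$ from $L$ through $\mathbb M$ to a given vertex. Its first edge joins different districts, so is directed in $\mathcal G$. Suppose that a later edge is the first one not directed in $\mathcal G$. We then have $W\to W'\leftrightarrow W''$ in $\mathcal G$, so $W$ is in the Markov blanket of $W''$. Thus $W$ and $W''$ are adjacent, which shortens the path. The path is therefore directed in $\mathcal G$.

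A product kernel satisfies (5). Indeed, summing over $\mathrm{re}(L)$ in reverse topological order removes every term involving $L$.

For the converse, decompose the functions of $(m,l)$ into spaces $E_{I,J}$, for $I\subseteq\mathbb M$ and $J\subseteq\mathbb L$. Here $E_{I,J}$ consists of the functions of $I\cup J$ that sum to zero in each of these variables. Summation over $\mathrm{re}(L)$ annihilates $E_{I,J}$ if $I$ meets $\mathrm{re}(L)$, and otherwise multiplies it by a positive constant. Thus $N_{\mathbb M}$ is the sum of those $E_{I,J}$ for which $I$ meets $\mathrm{re}(L)$ for every $L\in J$.

Fix such a pair. Let $\bar I$ be the ancestral closure of $I$ in the subgraph on $\mathbb M$. Let $W$ be the set of vertices of $\mathbb L\cup\mathbb M$ with a child in $\bar I$. Then $J\subseteq W$, and $I_0=\bar I\setminus W$ is contained in $I$.

If $\chi_M$ sums to zero, then $\chi_M(M)g_M(\mathrm{pa}(M)\setminus\mathbb C)$ is a multiple of a difference of two conditional distributions, for any $g_M$. By multilinearity, the span of the product kernels contains $\prod_{M\in\bar I}\chi_Mg_M$.

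Fix a configuration $w$ of $W$. Let each $g_M$ indicate agreement with $w$, and choose $\chi_M(w_M)=1$ for $M\in\bar I\cap W$. The product becomes

$$\mathbb I(W=w)\prod_{M\in I_0}\chi_M(M).$$

These functions span all functions of $W\cup I_0$ that sum to zero in each member of $I_0$. That space contains $E_{I,J}$.

Finally, the conditional distributions near the uniform one span the same space as all conditional distributions. Multilinearity gives the statement about neighborhoods. ∎

### Theorem 6 (Doubly robust efficiency bound)

**Attainment.** Fix $(x,c)$, and abbreviate $a=q_{\mathbb L}$ and $b=q_{\mathbb M}$. These are mixtures of product kernels, so they lie in $N_{\mathbb L}$ and $N_{\mathbb M}$.

For product kernels $a',b'$, acyclicity gives $\sum_{l,m}a'b'=1$. By Lemma 5 and bilinearity,

$$\sum_{l,m}a'b'=\mathrm{mass}(a')\,\mathrm{mass}(b')\qquad(a'\in N_{\mathbb L},\ b'\in N_{\mathbb M}).$$

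It follows that the constants, $R_{\mathbb L}$ and $R_{\mathbb M}$ are mutually orthogonal under $ab$. In particular, $\mathrm{Var}_P(h_{\rm dr})=\sigma^2_{\rm dr}(P)$. Direct substitution also gives

$$\mathbb E[\beta_{\rm primal}\,b'/b]=\psi_c(a,b'),\qquad\mathbb E[\beta_{\rm dual}\,a'/a]=\psi_c(a',b).\tag{9}$$

If $b'\in N_{\mathbb M}$ has mass one, then $b'/b-1\in R_{\mathbb M}$. Therefore

$$\sum_{l,m}ab'\,h_{\rm dr}=\psi_c(a,b)+\mathbb E[\beta_{\rm primal}(b'/b-1)]=\psi_c(a,b').$$

The same argument applies when $a$ changes and $b$ is fixed. Averaging over any law of $\mathbb C$ proves (4). The projections are weighted least squares fits on fixed spaces with positive weights, so they are smooth in $(a,b)$. Lemma 3 proves part 2.

**Lower bound.** Consider the alternatives to $P$ that leave either $q_{\mathbb L}$ or $q_{\mathbb M}$ unchanged. Let $\mathcal R$ be the closed span of their functions $dQ/dP-1$. By (4), each such alternative satisfies

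$$\psi(Q)-\psi(P)=\mathbb E_P\big[(h_{\rm dr}-\psi(P))(dQ/dP-1)\big].$$

Lemma 2 thus gives $|\mathbb E_P[(h_{\rm dr}-\psi(P))r]|\le\sigma(P)\|r\|$ for all $r\in\mathcal R$. It suffices to show that $h_{\rm dr}-\psi(P)\in\mathcal R$.

Nearly uniform product distributions span all functions of $c$. Together with Lemma 5, this yields a finite basis $f_k(c)b_k(m\mid l)$ for the functions that lie in $N_{\mathbb M}$ at each $c$. Here each $f_k$ is a nearly uniform product distribution, and each $b_k$ is a nearly uniform product kernel.

For a measurable set $E$ of covariate values, replace $p(c\mid x)\,b$ by $f_kb_k$ on $E$ and retain $a$. This is an alternative to $P$. Hence $\mathcal R$ contains

$$\mathbb I(X\in E)\,r_k,\qquad r_k=\frac{f_kb_k}{p(c\mid x)\,b}-1.$$

Approximation by simple functions shows that it contains $\lambda(X)r_k$ for every bounded measurable $\lambda$.

Now put $g=\psi_c-\psi(\theta(x))+\Pi[\beta_{\rm primal}\mid R_{\mathbb M}]$. The function $g\,p(c\mid x)\,b$ lies in $N_{\mathbb M}$ at each $(x,c)$. Expanding it in our basis gives $g=\sum_k\lambda_k(x)(r_k+1)$, with bounded measurable coefficients. Since $g$ and all $r_k$ have conditional mean zero given $X$, we have $\sum_k\lambda_k=0$. Thus $g\in\mathcal R$.

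Exchanging the blocks shows that $\Pi[\beta_{\rm dual}\mid R_{\mathbb L}]\in\mathcal R$. Alternatives of the second kind give $\psi(\theta(X))-\psi(P)\in\mathcal R$. The sum of these three functions is $h_{\rm dr}-\psi(P)$, which proves part 1.

**Graphical form.** In the model of $\overline{\mathcal G}$, the exclusion restrictions ensure that the margin of either kernel on an initial segment of its block is free of later variables. Each kernel is therefore the product of the successive conditionals of its block, and is a smooth function of the law.

The kernels vary independently over relatively open subsets of affine spaces. The tangent space is consequently the orthogonal sum of the mean-zero functions of $(X,\mathbb C)$ and the square-integrable functions that lie, at each $(x,c)$, in $R_{\mathbb M}$ and in $R_{\mathbb L}$. By (1) and (9), the derivative of $\psi$ on these three spaces is the inner product with $\psi_c$, $\beta_{\rm primal}$ and $\beta_{\rm dual}$, respectively. Its representer in the tangent space is $h_{\rm dr}-\psi(P)$. ∎

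### Corollary 7 (Optimality of AIPW) and Equation (7)

If $\mathbb L=\{T\}$, then $\mathrm{re}(T)=\mathbb M$. At each $(x,c)$, the space $R_{\mathbb M}$ consists of all functions with conditional mean zero given $T$, and $R_{\mathbb L}$ consists of the centered functions of $T$. The first projection in (6) is $\mathbb I(T=t)(Y-\psi_c)/q_{\mathbb L}(t)$. The second vanishes because $\mathbb E[\beta_{\rm dual}\mid T]=\psi_c$. This proves the corollary.

For (7), put $\omega=\mathbb I(T=t)/\pi$. The APIPW function is $\beta_{\rm primal}=\omega Y$, and (8) gives $h_{\rm eff}=Y$. Also $\psi_c=0$, and $\beta_{\rm dual}=Y$ is orthogonal to $R_{\mathbb L}$, whose members do not involve $Y$.

The space $R_{\mathbb M}$ is spanned by functions of the forms $Mf(T)$, $Yf(L)$ and $MYf(T,L)$. It contains

$$Y\{1+\kappa ML(\omega-1)\}.$$

Subtracting this from $\omega Y$ leaves $Y(\omega-1)(1-\kappa ML)$. The residual is orthogonal to the three families because, respectively, $\mathbb E[Y]=0$, $\mathbb E[\omega-1]=0$ and $\mathbb E[M\mid T,L]=\kappa L$. The displayed function is therefore $h_{\rm dr}$, and its variance is $1+\kappa^2(1-\pi)/\pi$. ∎

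### Lemma 8 (Soundness and completeness of the conflict graph)

Here $\theta$ ranges over all positive factors, so $p^*$ ranges over all positive laws Markov to $\mathcal G^*$. We use the following theorem of Meek (1995): for any DAG and any finite state spaces with at least two values each, some positive law has exactly the conditional independences given by d-separation.

Let $F_i$ select between two values of $\theta_i$. Together with soundness of d-separation, the theorem gives two facts.

- **(F1)** The conditional law of $Z$ given $W$ is free of $\theta_i$ for all $\theta$ if and only if $W$ d-separates $F_i$ from $Z$.
- **(F2)** For $i\ne k$, all mixed derivatives of $\log p(w)$ in $\theta_i$ and $\theta_k$ vanish identically if and only if $W$ d-separates $F_i$ from $F_k$. Indeed, their vanishing says that $p(w\mid F_i,F_k)$ always factorizes.

**Soundness.** If $V_j$ is neither $Y$ nor an ancestor of $Y$ in $\mathcal G^*$, the local Markov property gives $\gamma_j=0$. Otherwise, suppose that (a), (b) and (c) all fail.

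Then $\gamma_j$ is free of $\theta_i$. This is immediate if $V_j=Y$, and otherwise follows from (F1). If $V_j\in\mathbb M^*$, (F1) also shows that $\rho_j$ is free of $\theta_i$. If $V_j\notin\mathbb M^*$, let $S$ be a fair coin selecting between $p$ and $p^*$. The joint law is Markov to $\mathcal G^s$, and $\rho_j$ is the posterior odds of $S$ given $\mathrm{pa}_j$. It is free of $\theta_i$ because (c) fails.

**Completeness.** Suppose that $V_j$ is $Y$ or an ancestor of $Y$ in $\mathcal G^*$, and that $U_j$ is free of $\theta_i$. We show that all three conditions fail.

The weight $\rho_j$ involves only factors before $V_j$. Make $V_j$ uniform, and transmit a noisy nonconstant function of it along a directed path to $Y$. Then $\gamma_j$ is a nonzero function of $V_j$ that involves no earlier factor. Thus $\rho_j$ is free of $\theta_i$. Division by $\rho_j$, at $T=t$ if necessary, shows that $\gamma_j$ is free of $\theta_i$ for every choice of factors. By (F1), condition (b) fails.

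Suppose that (c) holds. An open path from $F_i$ to $S$ ends with $V_k\leftarrow S$ for some $V_k\in\mathbb M^*$. For every value $w$ of $\mathrm{pa}_j$,

$$\log p(w)=\log p^*(w)-\log\rho_j(w).$$

The first term on the right is free of the entries of $\theta_k$ at $T\ne t$. The second is free of $\theta_i$.

If $k\ne i$, the mixed derivatives of $\log p(w)$ in $\theta_i$ and those entries vanish for all $\theta$ and $w$. This assertion concerns only $p$. Exchanging the two values of $T$ therefore extends it to the entries at $T=t$. By (F2), $\mathrm{pa}_j$ separates $F_i$ from $F_k$. But replacing $S$ by $F_k$ in our path gives an open path between them.

If $k=i$, the same symmetry shows that $p(w)$ is free of $\theta_i$. The open path is now $F_i\to V_i\leftarrow S$, so $V_i$ belongs to or is an ancestor of $\mathrm{pa}_j$. This contradicts (F1). Hence (c) fails.

Finally, suppose that (a) holds, and take an open path from $F_i$ to $Y$. It avoids $V_j$: as a noncollider $V_j$ would block it, and as a collider its parents would. Let $Z\to Z'$ be the first edge on the path that reaches a vertex later than $V_j$.

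No vertex later than $V_j$ can be an open collider, so the path is directed from $Z$ to $Y$. Also $Z\prec V_j$ and $Z\notin\mathrm{pa}^*_j$. Every earlier collider belongs to or is an ancestor of $\mathrm{pa}^*_j$. The initial segment thus connects $F_i$ to $Z$ given $\mathrm{pa}^*_j$. By (F1), some probability $p^*(Z=z\mid\mathrm{pa}^*_j=w)$ changes with $\theta_i$ for a suitable choice of earlier factors.

Follow a directed path from $V_j$ until it first meets the path from $Z'$ to $Y$. Choose the later factors to transmit $\mathbb I(V_j=v)$ and $\mathbb I(Z=z)$ to the meeting vertex, and their product from there to $Y$. For two distinct outcome values $y_0,y_1$, this gives

$$\mathbb E^*[Y\mid V_j,w]=y_0+(y_1-y_0)\,\mathbb I(V_j=v)\,p^*(z\mid w).$$

Thus $\gamma_j$ changes with $\theta_i$. By continuity it still does so for nearby positive factors, a contradiction. ∎

### Theorem 9 (Efficient double robustness)

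The function $U_j(\theta)$ depends only on $(V_j,\mathrm{pa}_j)$ and has conditional mean zero under $\theta_j$. Suppose that $\theta'$ differs from $\theta$ only in factor $j$. Since $\psi$ is affine in that factor,

$$\psi(\theta')-\psi(\theta)=\sum_{w,v}p^*(w)\,(\theta'_j-\theta_j)(v\mid w)\,\mathbb E^*[Y\mid v,w]=\mathbb E_{\theta'}[U_j(\theta)].\tag{10}$$

Here $w$ ranges over values of $\mathrm{pa}^*_j$. For $V_j\in\mathbb M^*$ the factors are evaluated at $T=t$, and we use $p=p^*$ on $\{T=t\}$. Identity (10) also verifies that (8) gives the efficient influence function.

For general $\theta'$, let $\theta^{(j)}$ use $\theta'$ before $V_j$ and $\theta$ from $V_j$ onward. Changing the factors in order and applying (10) gives

$$\mathbb E_{\theta'}[h_{\rm eff}(V;\theta)]-\psi(\theta')=\sum_j\mathbb E_{\theta'}\big[U_j(\theta)-U_j(\theta^{(j)})\big].\tag{11}$$

**Part 1.** If $\theta'$ agrees with $\theta$ on $A$ or on $B$, no two changed factors are adjacent in $\Gamma$. For unchanged $j$, the term in (11) vanishes by conditional centering. For changed $j$, it vanishes by Lemma 8. Thus (4) holds, and Lemma 3 applies.

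**Part 2.** Suppose that $A$ misses an edge with endpoints $V_i\prec V_j$. By Lemma 8, some derivative of $U_j$ in $\theta_i$ is a nonzero rational function. For almost every $\theta_0$, all factors exceed $\delta$ and an arbitrarily small change of factor $i$ changes $U_j$.

Fix such a change. Let $g\neq0$ be the old value of $U_j$ minus the new one. It has conditional mean zero under $\theta_{0j}$. Obtain $\theta'$ by also replacing $\theta_{0j}$ with $\theta_{0j}(1+\epsilon g)$, for small $\epsilon>0$. Then $\theta'$ agrees with $\theta_0$ on $A$, and (11) equals

$$\epsilon\sum_{w,v}p_{\theta'}(\mathrm{pa}_j=w)\,\theta_{0j}(v\mid w)\,g(v,w)^2>0.$$

Let $\mathcal F$ be the admissible factor lists that agree with $\theta_0$ on $A$ or on $B$. We have shown that $U=\sum_kU_k(\theta_0)$ does not satisfy (3). The solutions of (3) form a closed affine set, possibly empty. Hence there is a $\Delta>0$ such that each solution has $\|u-U\|^2\ge\Delta$.

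Because $A$ and $B$ are disjoint, every single factor can be varied within $\mathcal F$. By (10), $u-U$ is therefore orthogonal to the whole tangent space, which contains $U$. So $\|u\|^2\ge\sigma^2_{\rm eff}(P)+\Delta$, and Lemma 2 proves part 2.

Finally, a graph has two disjoint vertex sets that each meet every edge exactly when it is bipartite. ∎

### Theorem 10 (Exact price over all parameterizations)

**Lower bound.** Near $\theta_0$, the level sets $\mathcal F_k=\{\theta:\alpha_k(\theta)=\alpha_k(\theta_0)\}$ are $C^2$ manifolds. By surjectivity, their tangent spaces satisfy $\mathcal T_1+\mathcal T_2=\mathbb R^{27}$. Lemma 2 gives a mean-zero $u$ with $\|u\|\le\sigma(P)$ such that

$$\mathcal B(\theta)=\mathbb E_\theta[u]-\psi(\theta)+\psi(\theta_0)$$

vanishes on $\mathcal F_1\cup\mathcal F_2$. Its gradient at $\theta_0$ is therefore zero. Differentiating twice along curves in $\mathcal F_k$ and polarizing shows that its Hessian vanishes on $\mathcal T_k\times\mathcal T_k$.

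Choose a complement of $\mathcal T_1$ inside $\mathcal T_2$. In the resulting basis the Hessian has the form

$$\begin{pmatrix}0&K\\K^\top&0\end{pmatrix},$$

so its rank is even.

Since the gradient of $\mathcal B$ vanishes, $u$ is an influence function at $\theta_0$. The only restriction in the model is independence of the $C_i$. Writing $\widetilde C_i=C_i-\mathbb E_PC_i$, we therefore have

$$u=\frac{\mathbb I(T=t)}{\pi(C)}(Y-\mu)+\mu-\psi-g,\qquad g=\sum_{i<j}g_{ij}\widetilde C_i\widetilde C_j+g_{123}\widetilde C_1\widetilde C_2\widetilde C_3,$$

for some constants $g_{ij},g_{123}$.

Let $\dot\pi(c)$, $\dot\mu(c)$ and $z_i$ denote the changes from $\theta_0$ in $\pi(c)$, $\mu(c)$ and $\mathbb EC_i$. These are distinct coordinates of $\theta$. In terms of them,

$$\mathcal B(\theta)=\sum_c\frac{p_\theta(c)}{\pi(c)}\,\dot\pi(c)\dot\mu(c)-\sum_{i<j}g_{ij}z_iz_j-g_{123}z_1z_2z_3.$$

At $\theta_0$, the first sum contributes a Hessian block of rank 16. The second contributes a separate $3\times3$ block with determinant $-2g_{12}g_{13}g_{23}$. Even rank forces $g_{ij}=0$ for at least one pair.

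For that pair, $u$ retains the entire component $\mu_{ij}$. It also retains the outcome residual and each $\mu_i$. These components are mutually orthogonal and orthogonal to the rest of $u$. Hence $\|u\|^2\ge\sigma^2_{\rm eff}+\mathrm{Var}(\mu_{ij})$.

**Attainment.** Choose a minimizing pair $\{i,j\}$, and let $k$ be the third index. Define

$$h(V;\theta)=\frac{\mathbb I(T=t)}{\pi(C)}(Y-\mu)+\mathbb E_\theta[\mu\mid C_k]+\mathbb E_\theta[\mu\mid C_i,C_j]-\psi(\theta),$$

with $\pi$ and $\mu$ computed from $\theta$. Write $p_k$ and $p_{ij}$ for the laws of $C_k$ and $(C_i,C_j)$, and use primes for quantities under $\theta'$. Expansion gives

$$\mathbb E_{\theta'}[h]-\psi(\theta')=\mathbb E_{\theta'}\Big[\Big(\frac{\pi'}{\pi}-1\Big)(\mu'-\mu)\Big]-\sum_c\mu(c)\,(p'_k-p_k)(c_k)\,(p'_{ij}-p_{ij})(c_i,c_j).$$

Thus (4) holds for $A=\{T,C_k\}$ and $B=\{Y,C_i,C_j\}$. At $P$, the variance of $h$ is $\sigma^2_{\rm eff}+\mathrm{Var}(\mu_{ij})$. Lemma 3 completes the proof. ∎

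## References

Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics* 13, 113036.

Amari, S. and Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli* 3, 29–54.

Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics* 20, 477–501.

Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *Journal of Machine Learning Research* 23. arXiv:2003.12659.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63, 413–421.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2623–2656.

Geiger, D., Verma, T. and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks* 20, 507–534.

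Guo, A., Liu, L., Benkeser, D. and Nabi, R. (2025). Causal inference with the napkin graph. arXiv:2512.19861.

Guo, A. and Nabi, R. (2024). Average causal effect estimation in DAGs with hidden variables: beyond back-door and front-door criteria. arXiv:2409.03962.

Koller, D. and Milch, B. (2003). Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45, 181–221.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI*, 411–418.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

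Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer." *Statistica Sinica* 11, 920–936.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21(188), 1–86.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *Proceedings of AAAI*, 567–573.

van der Laan, M. J. and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer.

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.
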